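# Overfitted Variance Networks Perform Independent Component Analysis in Bidirectional Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic estimators of simultaneous equations rely on variation in the ratio of the shock variances, but a flexible variance network finds such variation even when none exists. This paper determines what the Gaussian quasi-likelihood estimator then converges to. We allow any class of bounded log-variance functions that is closed under shrinking and sign change and whose expected in-sample likelihood gain $D_n$ diverges. For a class of independent super-Gaussian shocks, the estimator is consistent although the variances are constant and the population criterion has a curve of maximizers. For Laplace and logistic shocks with known means, the rate is $D_n^{-1/2}$, which cannot be improved in general. For a corresponding class of sub-Gaussian shocks, the estimator is inconsistent, and it converges to the coefficients that mix the shocks equally whenever these are admissible. For jointly trained networks with $K$ fixed features, we obtain the exact limit for any shock law with eight moments when true heteroscedasticity competes with overfitting. Validation reverses the effect of overfitting, and averaging the training and validation criteria cancels it.

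**Keywords:** simultaneous equations, heteroscedasticity, overfitting, independent component analysis

## 1 Introduction

When two outcomes respond to each other within one observation period, regressing either on the other recovers neither effect. A flexible model of this situation is

$$
y_{1i}=\gamma_1y_{2i}+f_1(x_i)+\varepsilon_{1i},\qquad
y_{2i}=\gamma_2y_{1i}+f_2(x_i)+\varepsilon_{2i}. \tag{1}
$$

Tanaka [1] estimates $\gamma=(\gamma_1,\gamma_2)$ by a diagonal Gaussian quasi-likelihood, with neural networks for the conditional means and variances. The population criterion has a unique maximizer when the ratio of the shock variances is nonconstant. Tanaka stresses that the identifying information comes from this ratio and that the architecture supplies none.

The sample criterion raises a further question. A variance network can improve the likelihood by fitting noise, and the improvement depends on $\gamma$. **What does the estimator learn when the heteroscedasticity it finds is spurious?** One might expect a random answer, or one that depends on the architecture. We show that the answer is deterministic and common to a very wide class of architectures.

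The reason is that a variance model gains more from residuals whose squares are more dispersed. Mixing two super-Gaussian shocks reduces this dispersion, and mixing two sub-Gaussian shocks increases it. The gain from overfitting therefore acts as a contrast function for independent component analysis (ICA).

There are three contributions. First, Theorem 1 finds the limit of the estimator with no upper bound on the complexity of the variance class and no convexity assumption on it. Second, we obtain a sharp rate that improves as the network overfits more. Third, Theorem 2 gives the exact balance between true and spurious heteroscedasticity for fixed-feature networks, under both training and validation.

Earlier theory of identification through heteroscedasticity requires true variance variation [1–4]. Lewis [5] studies weak variation with a fixed number of regimes. Bachoc et al. [6] prove root-$n$ consistency of a blockwise separation method for Gaussian sources whose variance functions differ sufficiently. Our results concern growing variance models when this difference is weak or absent.

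The link between changing variances and non-Gaussianity is familiar in source separation [7, 8]. In particular, giving each observation its own variance turns a Gaussian likelihood into a super-Gaussian contrast [9]. Benveniste, Goursat and Ruget [10] and Palmer, Kreutz-Delgado and Makeig [11] analyzed such contrasts under rotation. Our shape conditions come from [11], and the first part of Lemma 4 follows this line of work. The saturated case of Theorem 1 is thus classical in substance. For a general network, the gain is a supremum that couples all observations and may grow arbitrarily slowly. We know of no earlier result for that case. The main new tool is a strict comparison of such suprema whose constant does not depend on the class (Lemma 3).

Theorem 2 is related to many-instrument asymptotics [12, 13]. The closest idea is due to Han and Phillips [14], who showed that sampling variability across many moment conditions enters the limit of a GMM criterion and can itself identify a parameter. That estimation noise enters training and test likelihoods with opposite signs is the basis of Akaike's and Takeuchi's criteria (see [15]).

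Section 2 treats general variance networks. Section 3 compares training with validation, Section 4 gives an illustration, and Section 5 concludes. All proofs are in Appendix A.

## 2 Method

### 2.1 Structural model and residual angles

Write (1) as $\Gamma(\gamma_0)y_i=f_0(x_i)+\varepsilon_i$, where

$$
\Gamma(\gamma)=\begin{pmatrix}1&-\gamma_1\\-\gamma_2&1\end{pmatrix},\qquad
\varepsilon_{ki}=\sigma_k e^{h_{k0}(x_i)/2}u_{ki}.
$$

The vectors $u_i$ are i.i.d. copies of $u=(u_1,u_2)^\top$, independent of the covariates, with mean zero and identity covariance. The constants $\sigma_k>0$ and the law of $u$ are fixed, while the functions may depend on $n$. The variance ratio is $\rho_0=(\sigma_1/\sigma_2)^2e^{h_{10}-h_{20}}$. As in [1], the parameter space is $\mathcal G=[-\bar\gamma,\bar\gamma]^2$ with $\bar\gamma<1$. We take $\gamma_0$ to be a fixed interior point.

Let $b_\theta=(\cos\theta,\sin\theta)^\top$. Row $k$ of $\Gamma(\gamma)\Gamma(\gamma_0)^{-1}\operatorname{diag}(\sigma_1,\sigma_2)$ has the form $\pm\varrho_kb_{\theta_k}^\top$, where $\varrho_k>0$ and $\theta_k$ is defined modulo $\pi$. Each map $\gamma_k\mapsto\theta_k$ is a smooth embedding. Exchanging the two angles replaces $\gamma$ by $(1/\gamma_2,1/\gamma_1)$, so the unordered pair determines $\gamma\in\mathcal G$. By compactness, it does so continuously.

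Let $\gamma[\vartheta]$ be the point of $\mathcal G$ with angles $\{\vartheta,\vartheta+\pi/2\}$, when there is one. Under constant variances, every such point maximizes the population criterion. We have $\gamma[0]=\gamma_0$. The point

$$\gamma^\dagger=\gamma[\pi/4]$$

has residuals proportional to the sum and difference of the standardized shocks.

### 2.2 Sample criterion, profiling, and assumptions

In Section 2 the covariates are fixed. Let $\widehat m$ estimate the reduced-form mean $m=\Gamma(\gamma_0)^{-1}f_0$, possibly from the same sample. Let $\widehat r_k(\gamma)\in\mathbb R^n$ collect the $k$th components of $\Gamma(\gamma)\{y_i-\widehat m(x_i)\}$.

Each fitted log variance is a free intercept plus a network output. Denote by $\mathcal H_n\subset\mathbb R^n$ the nonempty set of attainable output vectors. The estimator $\widehat\gamma$ is any maximizer over $\mathcal G$ of

$$
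Q_n(\gamma)=\log|\det\Gamma(\gamma)|-\frac1{2n}\sum_{k=1}^2\ \inf_{\alpha\in\mathbb R,\,h\in\mathcal H_n}\sum_{i=1}^n\left\{\alpha+h_i+e^{-\alpha-h_i}\widehat r_{ki}(\gamma)^2\right\}.
$$

For a residual vector $r$, the likelihood-ratio statistic of the network against a constant variance is

$$
G(r)=n\log\sum_i r_i^2-n\log\inf_{h\in\mathcal H_n}\sum_i e^{\bar h-h_i}r_i^2,\qquad \bar h=\frac1n\sum_ih_i .
$$

Let $\widehat c$ be the cosine of the angle between $\widehat r_1$ and $\widehat r_2$. Their Gram determinant is proportional to $\det\Gamma(\gamma)^2$. Hence $2nQ_n$ equals, up to a term free of $\gamma$,

$$
\Psi_n=n\log(1-\widehat c^{\,2})+G(\widehat r_1)+G(\widehat r_2). \tag{2}
$$

We measure overfitting by the expected gain on homoscedastic noise,

$$D_n=\operatorname E G(u_{11},\dots,u_{1n}).$$

**Assumption 1 (Variance networks).** For a fixed $M>0$, $\mathcal H_n\subset[-M,M]^n$. If $h\in\mathcal H_n$ and $|\ell|\le1$, then $\ell h\in\mathcal H_n$.

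Any architecture with a linear output layer satisfies this assumption once its outputs are restricted to $[-M,M]$. Upper bounds on weight norms are also allowed.

**Assumption 2 (Shock shape).** The shocks $u_1,u_2$ are independent with common density $e^{-U}$. The function $U$ is even and convex, and $U(x)\sim ax^q$ as $x\to\infty$ for some $a>0$. One of the following holds.

- *Super-Gaussian case:* $s\mapsto U(\sqrt s)$ is strictly concave and $1\le q<2$.
- *Sub-Gaussian case:* $s\mapsto U(\sqrt s)$ is strictly convex and $q>2$.

This covers every standardized density proportional to $e^{-a|x|^q}$ with $q\ge1$ and $q\ne2$. The Laplace and logistic laws are super-Gaussian with $q=1$.

**Assumption 3 (Overfitting dominates).** We have $D_n\to\infty$, the functions $h_{k0}$ are uniformly bounded, and for some $\Delta_n=o(D_n)$,

$$
\sum_i\left\{\|\widehat m(x_i)-m(x_i)\|^2+h_{10}(x_i)^2+h_{20}(x_i)^2\right\}=O_p(\Delta_n).
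$$

The true variances may be constant, and the covariates may be irrelevant.

### 2.3 Recovery of bidirectional interactions

Put $r_\theta=(b_\theta^\top u_i)_{i\le n}$. The first result describes the gain as a function of the mixing angle.

**Proposition 1 (Shape of the overfitting gain).** *Let Assumptions 1 and 2 hold, and let $D_n\to\infty$. There are deterministic, even, $\pi/2$-periodic functions $\bar G_n$, monotone on $[0,\pi/4]$, such that*

$$\sup_\theta|G(r_\theta)-\bar G_n(\theta)|=o_p(D_n).$$

*For $0\le\theta<\theta'\le\pi/4$ and all large $n$, the difference $\bar G_n(\theta)-\bar G_n(\theta')$ is at least $cD_n$ in the super-Gaussian case and at most $-cD_n$ in the sub-Gaussian case. The constant $c>0$ depends only on $\theta,\theta',U$ and $M$.*

Appendix A.1 contains the proof. The architecture sets the size of the gain, and the shock law sets the location of its maximum.

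**Theorem 1 (Limit under overfitting).** *Let Assumptions 1–3 hold.*

*(a) In the super-Gaussian case, $\widehat\gamma\to_p\gamma_0$. If $q=1$, then*

$$\|\widehat\gamma-\gamma_0\|=O_p\left\{D_n^{-1/2}+(\Delta_n/D_n)^{1/4}\right\}.$$

*(b) In the sub-Gaussian case, $\widehat\gamma$ lies outside a fixed neighborhood of $\gamma_0$ with probability tending to one. If $\gamma^\dagger$ exists, then $\widehat\gamma\to_p\gamma^\dagger$.*

Appendix A.2 contains the proof, together with a condition under which it covers jointly trained means.

Part (a) uses the information in independent non-Gaussian shocks [16], although the population criterion involves only second moments. Part (b) applies even when the true variance functions belong to the fitted class and $\sum_i\{h_{10}(x_i)-h_{20}(x_i)\}^2\to\infty$, provided Assumption 3 holds. Gaussian shocks separate the two cases: by rotation invariance, $\theta\mapsto G(r_\theta)$ is then stationary and favors no angle.

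**Corollary 1 (Width and sharpness).** *Let Assumption 2 hold with $q=1$, let $h_{10}=h_{20}=0$ and $\widehat m=m$, and let the $x_i$ be distinct. Let $N=N_n\to\infty$ with $N\le n$.*

*(a) If $\mathcal H_n$ consists of all outputs in $[-M,M]^n$ of a ReLU architecture with $N$ units per hidden layer, then $\widehat\gamma-\gamma_0=O_p(N^{-1/2})$.*

*(b) If $N\le n/2$, there are classes satisfying Assumption 1 with $D_n\asymp N$ for which the largest error among the maximizers of $Q_n$ is not $o_p(D_n^{-1/2})$.*

See Appendix A.3. In particular, variance networks of width proportional to $n$ give a root-$n$ consistent estimator from irrelevant covariates.

## 3 Training and validation

### 3.1 Joint training with fixed features

We now allow skewed and dependent shocks, and true heteroscedasticity of the same order as the overfitting. The hidden layers are held fixed, as in the random-feature benchmark of [1].

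**Assumption 4 (Many features).**

- The pairs $(x_i,u_i)$ are i.i.d. and $\operatorname E\|u\|^8<\infty$. An independent validation sample from the same law has size $n'\asymp n$.
- The features $w(x)\in\mathbb R^K$ satisfy $\operatorname Eww^\top=I$, $K\to\infty$ and $\zeta^2K/n\to0$, where $\zeta=\sup_x\|w(x)\|$.
- Their span contains the constants, the $f_{k0}$ and the $h_{k0}$. The $f_{k0}$ are uniformly bounded, $\operatorname Eh_{k0}=0$, $\operatorname Eh_{k0}^2=O(K/n)$, and

$$\frac nK\operatorname{Var}\{\log\rho_0(x)\}\to\lambda\in[0,\infty).$$

For each $\gamma$, fit the means and log variances jointly on the training sample by the Gaussian quasi-likelihood. Each ranges over the functions in the span of $w$ bounded by a sufficiently large constant. Let $Q^{\rm tr}(\gamma)$ and $Q^{\rm val}(\gamma)$ be the average quasi-log-likelihoods of this fit on the two samples, including the Jacobian term. For fixed $p\in[0,1]$, let $\widehat\gamma_p$ maximize

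$$(1-p)Q^{\rm tr}+pQ^{\rm val}$$

over $\mathcal G$, up to an error $o_p(K/n)$.

### 3.2 The exact limit

**Theorem 2 (True against spurious heteroscedasticity).** *Under Assumption 4, put*

$$
\mu=\operatorname E(u_1+\mathrm iu_2)^4,\qquad \Lambda_p=\lambda+(1-2p)\mu .
$$

*If $\Lambda_p\ne0$ and $\gamma[\frac14\arg\Lambda_p]$ exists, then*

$$\widehat\gamma_p\to_p\gamma\left[\tfrac14\arg\Lambda_p\right].$$

Appendix A.4 contains the proof. A quarter of the argument of the complex fourth moment is a classical ICA estimator of a rotation [17]. Training thus interpolates between this estimator at $\lambda=0$ and identification through heteroscedasticity as $\lambda\to\infty$.

For independent shocks, $\mu=\operatorname Eu_1^4+\operatorname Eu_2^4-6$ is the sum of the excess kurtoses. Substitution gives the following.

**Corollary 2 (Thresholds and cancellation).** *Let Assumption 4 hold.*

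*(a) Suppose that the shocks are independent and $\gamma^\dagger$ exists. The training estimator $(p=0)$ tends to $\gamma_0$ if $\lambda>-\mu$ and to $\gamma^\dagger$ if $\lambda<-\mu$. The validation estimator $(p=1)$ tends to $\gamma_0$ if $\lambda>\mu$ and to $\gamma^\dagger$ if $\lambda<\mu$.*

*(b) For every shock law, $\widehat\gamma_{1/2}\to_p\gamma_0$ whenever $\lambda>0$.*

## 4 Analytical illustration

Take the values $\gamma_0=(0.5,0.4)$ and $\bar\gamma=0.99$ from [1], and set $\sigma_1=\sigma_2$. The sum and difference of the rows of $\Gamma(\gamma_0)$ are $(0.6,0.5)$ and $(1.4,-1.5)$. Therefore

$$\gamma^\dagger=(-5/6,\ 14/15).$$

This point satisfies the stability constraint and reverses the sign of the first effect. For independent standardized shocks and $0<\lambda<2.4$, the limits are as follows.

| Shocks | $\mu$ | Training | Validation | Average |
|---|---|---|---|---|
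| $\chi^2(10)$, the law used in [1] | $2.4$ | $\gamma_0$ | $\gamma^\dagger$ | $\gamma_0$ |
| Gaussian | $0$ | $\gamma_0$ | $\gamma_0$ | $\gamma_0$ |
| Uniform | $-2.4$ | $\gamma^\dagger$ | $\gamma_0$ | $\gamma_0$ |

In every row, the means and variances are correctly specified, the variance ratio is nonconstant, and $n\operatorname{Var}(\log\rho_0)\to\infty$.

## 5 Conclusion

An overfitted variance network adds an ICA contrast to the heteroscedastic quasi-likelihood. Depending on the shock law, this contrast recovers the structural coefficients without heteroscedasticity or leads to a specific wrong answer. Agreement across architectures is therefore not evidence that the variance ratio identifies the model.

The results concern global maximizers with an exponential variance link and bounded outputs. They do not cover the softplus link, penalties, $\beta$-weighted updates or early stopping used in [1]. Theorem 1 assumes a common symmetric shock law, and the reversal under validation is proved only for fixed features.

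## Appendix A. Proofs

Positive constants $c,C$ may change between lines and never depend on $n$ or $\mathcal H_n$.

### A.1 Proof of Proposition 1

Because the intercept is free, we may center every $h$ and take the closure of $\mathcal H_n$, at the cost of doubling $M$. Thus $\mathcal H_n$ is compact and $\sum_ih_i=0$. Define

$$
t(h)_i=1-e^{-h_i},\qquad F(S)=\max_{h\in\mathcal H_n}\langle t(h),S\rangle,\qquad A(h)=-\langle t(h),\mathbf 1\rangle .
$$

Since $A(h)=\sum_i(e^{-h_i}-1+h_i)$, it lies between $\frac12e^{-M}\|h\|^2$ and $\frac12e^M\|h\|^2$. The function $F$ is nonnegative, convex and positively homogeneous on $\mathbb R^n$, and $F(\mathbf 1)=0$. With squares taken coordinatewise,

$$
G(r)=n\phi\{F(r^2)/\|r\|^2\},\qquad \phi(x)=-\log(1-x). \tag{3}
$$

The argument of $\phi$ lies in $[0,1-e^{-M}]$, where $1\le\phi'\le e^M$.

**Lemma 1 (Lipschitz gain).** *Let $L=1+e^{M/2}$. If $h$ attains $F(r^2)$, then $\sum_it(h)_i^2r_i^2\le L^2F(r^2)$. The map $r\mapsto F(r^2)^{1/2}$ is $L$-Lipschitz.*

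*Proof.* Coordinatewise, $2t(h/2)-t(h)=t(h/2)^2\ge t(h)^2/L^2$. Take the inner product with $r^2$. Since $h/2\in\mathcal H_n$, the left side is at most $F(r^2)$, which proves the first claim.

The locally Lipschitz function $F(r^2)$ has gradient $(2t(h)_ir_i)_i$ wherever it is differentiable. Hence $\{F(r^2)+\epsilon\}^{1/2}$ has gradient norm at most $L$ almost everywhere. Let $\epsilon\downarrow0$. ∎

For a random variable $Y$, let $F[Y]$ denote $F$ evaluated at $n$ independent copies of $Y$. Functions of $u$ are always evaluated on the same sample. For centered integrable $Z$, put $\mathcal D(Z)=\operatorname EF[1+Z]$. Set

$$S_\theta=(b_\theta^\top u)^2,\qquad Z_\theta=S_\theta-1,\qquad d(\theta)=\mathcal D(Z_\theta),\qquad d=d(0)\le n .$$

If $Z$ has quantile function $q_Z$, define, for $0<v<1$,

$$
T_Z(v)=\int_{1-v}^1q_Z=\min_s\{sv+\operatorname E(Z-s)_+\}. \tag{4}
$$

The map $Z\mapsto T_Z(v)$ is monotone and sublinear. For centered $Z$, the function $T_Z$ is nonnegative and concave, and $T_{-Z}(v)=T_Z(1-v)$. For centered $W$ and $Z$, we have $T_W\le T_Z$ if and only if $\operatorname E\Phi(W)\le\operatorname E\Phi(Z)$ for every convex $\Phi$ [18, Section 3.A].

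**Lemma 2 (Comparison).** *Let $W,Z,Z'$ be centered and integrable.*

*(i) If $T_W\le(1-\eta)T_Z+\eta T_{Z'}$ with $\eta\in[0,1]$, then $\mathcal D(W)\le(1-\eta)\mathcal D(Z)+\eta\mathcal D(Z')$.*

*(ii) If $|\ell|\ge1$, then $\mathcal D(\ell Z)\le C_0\ell^2\mathcal D(Z)$, where $C_0=2e^{6M}$.*

*(iii) If $|W|\le B(1+\|u\|^2)$, then $\mathcal D(W)\le C_Bd$.*

*Proof.* (i) Realize $Z$ and $Z'$ as their quantile functions of one uniform variable. Their convex combination then has curve $(1-\eta)T_Z+\eta T_{Z'}$. Replace the copies of $W$ by copies of this combination, one coordinate at a time, and use convexity of $F$.

(ii) Consider the offset complexity (compare [19])

$$R(Z)=\operatorname E\max_h\Big\{\sum_ih_iZ_i-\|h\|^2\Big\}.$$

Substituting $h/\ell$ for $h$ shows that $R(\ell Z)\le\ell^2R(Z)$ for $|\ell|\ge1$. It therefore suffices to prove

$$e^{-3M}R(Z)\le\mathcal D(Z)\le2e^{3M}R(Z). \tag{5}$$

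Let $\varphi_1,\varphi_2$ be continuous on $[-M,M]$, with $\varphi_1$ strictly increasing and $\varphi_2-\varphi_1$ nondecreasing. Let $H$ be continuous on $\mathcal H_n$. If $h(z)$ maximizes $\varphi_1(h_i)z+H(h)$, then $h_i(z)$ is nondecreasing in $z$. Thus $\operatorname E[Z(\varphi_2-\varphi_1)(h_i(Z))]\ge0$, and

$$\operatorname E\max_h\{\varphi_1(h_i)Z+H(h)\}\le\operatorname E\max_h\{\varphi_2(h_i)Z+H(h)\}.$$

Apply this inequality to each coordinate of $\mathcal D(Z)=\operatorname E\max_h\{\sum_it(h)_iZ_i-A(h)\}$, conditionally on the others. Comparing $1-e^{-x}$ with $e^{-M}x$ and $e^Mx$, and using the bounds on $A$, gives

$$e^MR(e^{-2M}Z)\le\mathcal D(Z)\le\tfrac12e^{-M}R(2e^{2M}Z).$$

The scaling inequality for $R$ now yields (5).

(iii) For $v\le1/2$, sublinearity gives $T_{\pm W}(v)\le B\{3v+2T_{Z_0}(v)\}$. By concavity of $T_{Z_0}$, this is at most a constant times $T_{Z_0}(v)$. For $v>1/2$, use $T_W(v)=T_{-W}(1-v)$. Hence $T_W$ is bounded by a constant times $T_{Z_0}+T_{-Z_0}$, and (i) and (ii) apply. ∎

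**Lemma 3 (Strict comparison).** *Let $Z,W$ be centered and integrable, with $Z\ge-1$ and $Z$ unbounded above. Suppose that $T_W<T_Z$ on $(0,1)$ and $\limsup_{v\downarrow0}T_W(v)/T_Z(v)<1$. Then*

$$\mathcal D(W)\le(1-\eta)\mathcal D(Z),$$

*where $\eta>0$ depends only on the two laws and $M$.*

*Proof.* The ratio $T_W/T_Z$ may tend to one as $v\uparrow1$. We cover that endpoint with the curve of $-Z$.

Put $\epsilon=1/(2C_0)$. We have $T_Z(v)\le1-v$, whereas $T_{-Z}(v)/(1-v)\to\infty$ as $v\uparrow1$. Hence $T_Z\le\epsilon T_{-Z}$ on some interval $[v_0,1)$. On $(0,v_0]$, the hypotheses and continuity give $T_W\le(1-2\eta)T_Z$ for some $\eta\in(0,1/2)$. On all of $(0,1)$, therefore,

$$T_W\le(1-2\eta)T_Z+2\eta T_{-\epsilon Z}.$$

Convexity and Lemma 2(ii) give $\mathcal D(-\epsilon Z)\le\epsilon\mathcal D(-Z)\le\mathcal D(Z)/2$. Apply Lemma 2(i). ∎

**Lemma 4 (Rotation).** *Let $0\le\theta<\theta'\le\pi/4$. The hypotheses of Lemma 3 hold for $(Z,W)=(Z_\theta,Z_{\theta'})$ in the super-Gaussian case, and for $(Z,W)=(Z_{\theta'},Z_\theta)$ in the sub-Gaussian case.*

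*Proof.* Consider the super-Gaussian case. Given $\|u\|=R$, the polar angle $\psi$ has density proportional to

$$p_R(\psi)=\exp\{-U(R\cos\psi)-U(R\sin\psi)\}.$$

For $s>0$, put

$$k(\psi)=(R^2\cos^2\psi-s)_++(R^2\sin^2\psi-s)_+ .$$

Both functions are even on the circle $\mathbb T=\mathbb R/(\pi/2)\mathbb Z$. On $[0,\pi/4]$, $p_R$ is strictly decreasing and $k$ is nonincreasing. If $R^2>s$, then $k$ has a unique maximum at zero.

The conditional expectation of $(S_\theta-s)_+$ is $\int_{\mathbb T}k(\psi-\theta)p_R(\psi)\,d\psi$, up to a positive factor free of $\theta$. Let $\bar\theta=(\theta+\theta')/2$, $\psi^*=2\bar\theta-\psi$ and $I=(\bar\theta-\pi/4,\bar\theta)$. The integral at $\theta$ minus the integral at $\theta'$ equals

$$\int_I\{k(\psi-\theta)-k(\psi^*-\theta)\}\{p_R(\psi)-p_R(\psi^*)\}\,d\psi .$$

The half-circle $I$ contains $0$ and $\theta$, so each $\psi\in I$ is closer to both than its reflection $\psi^*$ is. The second factor is therefore positive. The first is nonnegative, and it is positive near $\theta$ when $R^2>s$. It follows that $\operatorname E(S_\theta-s)_+>\operatorname E(S_{\theta'}-s)_+$ for all $s>0$. The minimum in (4) for $S_\theta$ is attained at a positive quantile, so $T_{Z_\theta}>T_{Z_{\theta'}}$. In the sub-Gaussian case, $p_R$ is strictly increasing and the inequalities reverse.

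For the tail condition, let $q^*$ be the conjugate exponent of $q$. As $x\to\infty$,

$$-\log\Pr(|b_\theta^\top u|>x)\sim a\,(x/\|b_\theta\|_{q^*})^q .$$

The upper bound on the probability follows from Hölder's inequality and $\operatorname E\exp\{(1-\epsilon)a\|u\|_q^q\}<\infty$. For the lower bound, integrate the density over a unit square inside the half-plane, at bounded distance from its point of least $\ell_q$ norm. Inverting gives $q_{S_\theta}(1-v)\sim\|b_\theta\|_{q^*}^2\{a^{-1}\log(1/v)\}^{2/q}$. Hence

$$T_{Z_{\theta'}}(v)/T_{Z_\theta}(v)\to\|b_{\theta'}\|_{q^*}^2/\|b_\theta\|_{q^*}^2\qquad(v\downarrow0).$$

This limit is below one for $q<2$ and above one for $q>2$. ∎

**Completion of the proof.** We first compare $d$ with $D_n$. If $\|r_0\|^2/n\in[1/2,2]$, then (3) gives $F[S_0]/2\le G(r_0)\le2e^MF[S_0]$. The complementary event has probability $O(1/n)$. It contributes $O(1)$ to both expectations, because $G\le Mn$, $F[S_0]\le\|r_0\|^2$ and $\operatorname{Var}\|r_0\|^2=O(n)$. Thus

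$$d/2-C\le D_n\le2e^Md+C. \tag{6}$$

A product of copies of a log-concave law on $\mathbb R$ satisfies the Poincaré inequality $\operatorname{Var}\Phi\le C\operatorname E\|\nabla\Phi\|^2$ for locally Lipschitz $\Phi$, with $C$ independent of the number of factors ([20] and tensorization). By Lemma 1, $\operatorname{Var}(F[S_\theta]^{1/2})\le C$. Since $d(\theta)\le Cd$ by Lemma 2(iii), Cauchy–Schwarz gives

$$\operatorname E|F[S_\theta]-d(\theta)|\le C\sqrt d. \tag{7}$$

For uniformity, consider the nonnegative convex function

$$(x,y)\mapsto F\left[\tfrac12\|u\|^2+\tfrac x2(u_1^2-u_2^2)+yu_1u_2\right].$$

On $[-2,2]^2$ it is bounded by its largest corner value $J$, so it is $J$-Lipschitz on the unit disc. Its value at $(\cos2\theta,\sin2\theta)$ is $F[S_\theta]$. Using Lemma 2(iii) at the corners,

$$|F[S_\theta]-F[S_{\theta'}]|\le2J|\theta-\theta'|,\qquad \operatorname EJ\le Cd. \tag{8}$$

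Applying (7) on an arbitrarily fine fixed grid now gives $\sup_\theta|F[S_\theta]-d(\theta)|=o_p(d)$.

Set $\bar G_n(\theta)=n\phi\{d(\theta)/n\}$. The uniform approximation follows from (3), since $\|r_\theta\|^2/n\to_p1$ uniformly. The symmetries of $\bar G_n$ follow from those of $u$. Monotonicity and the gaps follow from Lemmas 3 and 4, (6), and $\phi'\ge1$. ∎

### A.2 Proof of Theorem 1

**Step 1: perturbation.** Let $\widetilde u_i=\operatorname{diag}(\sigma_1,\sigma_2)^{-1}\Gamma(\gamma_0)\{y_i-\widehat m(x_i)\}$ and $\widetilde r_\theta=(b_\theta^\top\widetilde u_i)_i$. By scale invariance, $G(\widehat r_k)=G(\widetilde r_{\theta_k})$. Assumption 3 gives $\sum_i\|\widetilde u_i-u_i\|^2=O_p(\Delta_n)$. After rescaling to norm $\sqrt n$, the vectors $r_\theta$ and $\widetilde r_\theta$ therefore differ by $O_p(\sqrt{\Delta_n})$, uniformly in $\theta$. Lemma 1 and (3) yield

$$\sup_\theta|G(\widetilde r_\theta)-G(r_\theta)|=O_p(\sqrt{d\Delta_n})=o_p(d). \tag{9}$$

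At any fixed $\gamma[\vartheta]$, the unperturbed residuals are uncorrelated. Hence $n\log(1-\widehat c^{\,2})=O_p(1+\Delta_n)$ there.

**Step 2: limits.** Take $\vartheta=0$ in case (a). In case (b), take $\vartheta=\pi/4$ if $\gamma^\dagger$ exists. Compare (2) at $\widehat\gamma$ and $\gamma[\vartheta]$. By Proposition 1 and Step 1,

$$
-n\log(1-\widehat c^{\,2})+\sum_k\{\bar G_n(\vartheta)-\bar G_n(\widehat\theta_k)\}\le o_p(d).
$$

All three terms on the left are nonnegative. Proposition 1 forces $\widehat\theta_k\to_p\vartheta$ modulo $\pi/2$. Since $d\le n$, the first term forces $\widehat c\to_p0$, and hence $\cos(\widehat\theta_1-\widehat\theta_2)\to_p0$. Thus $\widehat\gamma\to_p\gamma[\vartheta]$.

For the remaining claim in (b), fix a small $\delta>0$ such that $\gamma[\delta]$ exists. With probability tending to one, its criterion value exceeds by $cd$ that of every point whose angles are within $\delta/2$ of $(0,\pi/2)$.

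**Step 3: local drift when $q=1$.** Convexity of $U$ and concavity of $U(\sqrt s)$ imply that $U$ is differentiable on $(0,\infty)$. There $U'$ is nondecreasing, $0\le U'\le a$, and $U'(x)/x$ is strictly decreasing. Put $\chi(x)=xU'(x)$, with $\chi(0)=0$. This even function is $2a$-Lipschitz, because for $0<x<x'$,

$$0\le\chi(x')-\chi(x)\le(x'-x)\{U'(x')+U'(x)\}.$$

Let $Y_0=\chi(u_1)$. Integration by parts gives $\operatorname EY_0=1$. Both $Y_0$ and $S_0$ increase with $|u_1|$, and $S_0-Y_0$ changes sign once, from negative to positive. Thus $T_{Y_0-1}<T_{Z_0}$. Their ratio tends to zero as $v\downarrow0$, since $Y_0\le a|u_1|$. Lemma 3 gives

$$\operatorname EF[Y_0]\le(1-\eta)d. \tag{10}$$

If $h$ attains $F[Y_0]$, then $F[2Y_0-1]\ge2F[Y_0]+A(h)\ge c\|t(h)\|^2$. The Poincaré inequality and Lemma 2(iii) therefore give

$$\operatorname{Var}F[Y_0]\le C\operatorname E\|t(h)\|^2\le Cd. \tag{11}$$

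Now let $\theta>0$ be small enough that $\tau=\tan\theta\le1/2$. Put

$$z=u_1+\tau u_2,\qquad Y_\theta=z\operatorname E(u_2\mid z)/\tau .$$

Then $\operatorname EY_\theta=1$, $S_\theta=z^2\cos^2\theta$, and direct differentiation gives

$$\partial_\theta S_\theta=2z\{u_2-\operatorname E(u_2\mid z)\}+2\tau(Y_\theta-S_\theta). \tag{12}$$

The conditional density of $u_2$ is proportional to $e^{-U(x)+\omega(x)}$, where $\omega(x)=U(z)-U(z-\tau x)$ and $|\omega(x)|\le a\tau|x|$. Its normalizing integral is $1+O(\tau)$ and is bounded below. Also $\operatorname E(u_2^2\mid z)\le C$.

Since $|zU'(z-s)-\chi(z)|\le3a|s|$ for $s\ne z$, integration gives $z\omega(x)=\tau x\chi(z)+O(\tau^2x^2)$. Expand $e^\omega$ and use $\operatorname Eu_2=0$ and $\operatorname Eu_2^2=1$. This yields $Y_\theta=\chi(z)+O\{\tau(1+|z|)\}$. Therefore

$$Y_\theta=Y_0+\theta W_\theta,\qquad \operatorname EW_\theta=0,\qquad |W_\theta|\le C(1+\|u\|).$$

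Convexity gives $F[Y_\theta]\le F[Y_0]+\theta F[Y_0+W_\theta]$. Combining this with Lemma 2(iii), (7), (8), (10) and (11), we obtain $\Xi_\theta\ge0$ such that

$$F[Y_\theta]-F[S_\theta]\le-\eta d+\Xi_\theta,\qquad \operatorname E\Xi_\theta\le C(\sqrt d+\theta d). \tag{13}$$

Choose $t=t(h)$ attaining $F[S_\theta]$ as a measurable function of $(S_{\theta i})_i$. For almost every $\theta$, the derivative of $F[S_\theta]$ is $\sum_it_i\partial_\theta S_{\theta i}$. Conditionally on $(z_i)_i$, the vector $t$ is fixed, and the first term of (12) contributes a sum of independent centered variables. By Lemma 1, this sum has second moment at most $C\operatorname E\sum_it_i^2S_{\theta i}\le Cd$. The second term contributes at most $2\tau(F[Y_\theta]-F[S_\theta])$, by the definition of $F$. Integrating and using (13),

$$
F[S_\theta]-F[S_0]\le-\eta d\theta^2+\int_0^\theta V_s\,ds,\qquad V_s\ge0,\quad \operatorname EV_s\le C(\sqrt d+s^2d).
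$$

**Step 4: rate.** Put $\delta_j=2^jd^{-1/2}$. Markov's inequality gives

$$\Pr\left(\int_0^{2\delta_j}V_s\,ds>\tfrac12\eta d\delta_j^2\right)\le C(2^{-j}+\delta_j).$$

For any deterministic $\epsilon_n\to0$, the sum over $j\ge j_0$ with $\delta_j\le\epsilon_n$ is at most $C(2^{-j_0}+\epsilon_n)$. For fixed $j_0$, the integral up to $\delta_{j_0}$ is $O_p(1)$. Negative angles are handled by symmetry. Thus, uniformly on $|\theta|\le\epsilon_n$,

$$F[S_\theta]-F[S_0]\le-\tfrac12\eta d\theta^2+O_p(1).$$

Moreover, $(\|r_\theta\|^2-\|r_0\|^2)/n=|\theta|\,O_p(n^{-1/2})$ uniformly. The normalization in (3) therefore adds at most $|\theta|\,O_p(\sqrt d)$, which the quadratic term absorbs at a cost of $O_p(1)$. Hence

$$G(r_\theta)-G(r_0)\le-cd\theta^2+O_p(1).$$

The same bound holds around $\pi/2$. By Step 2, we can choose $\epsilon_n$ so that these neighborhoods contain the estimated angles with probability tending to one. Comparing (2) at $\widehat\gamma$ and $\gamma_0$, and using Step 1, gives

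$$d\{\widehat\theta_1^2+(\widehat\theta_2-\pi/2)^2\}=O_p(1+\sqrt{d\Delta_n}).$$

This is the stated rate. ∎

**Jointly trained means.** Let $(\widehat\gamma,\widehat f)$ come from joint maximization over mean classes that contain $\Gamma(\gamma)m$ for every $\gamma\in\mathcal G$. Suppose that $\widehat m=\Gamma(\widehat\gamma)^{-1}\widehat f$ satisfies Assumption 3. Suppose also that replacing $m$ by $\widehat m$ lowers $n\log\det$ of the Gram matrix of reduced-form residuals by at most $O_p(\Delta_n)$. Then (2) at $(\widehat\gamma,\widehat m)$ is at least its value at $(\gamma[\vartheta],m)$ minus $O_p(\Delta_n)$. Steps 2 and 4 need only this comparison, so Theorem 1 remains valid.

### A.3 Proof of Corollary 1

(a) Project the covariates on a direction that separates them, and place one ReLU kink just before each of the last $N$ projected points. The resulting system is triangular. The network can therefore take arbitrary values at those points and vanish at all others. Further hidden layers can copy the first.

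On those $N$ points, choose $h_i=\epsilon\operatorname{sign}Z_{0i}$. Let $\bar Z$ be the sample mean of the $Z_{0i}$. Centering $h$ changes $\sum_ih_iZ_{0i}-\|h\|^2$ by $n\bar h(\bar h-\bar Z)\ge-n\bar Z^2/4$. Thus

$$R(Z_0)\ge N(\epsilon\operatorname E|Z_0|-\epsilon^2)-C.$$

For small fixed $\epsilon$, (5) and (6) give $D_n\ge cN-C$. Apply Theorem 1(a).

(b) Take all vectors in $[-M,M]^n$ supported on the first $N$ observations. The lower bound above still holds. The centered class spans at most $N$ dimensions, so $R(Z_0)\le N\operatorname EZ_0^2/4$. Hence $D_n\asymp N$.

View (2) as a function of an unrestricted pair of angles. By Step 2 of Appendix A.2, its maximizers approach $\{0,\pi/2\}$. Since $\gamma_0$ is interior, they correspond to the maximizers of $Q_n$ with probability tending to one. They depend on the data only through

$$X=\Big((u_i)_{i\le N},\ \sum_{i>N}u_iu_i^\top\Big).$$

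Rotating every $u_i$ by $\delta=\epsilon/\sqrt N$ translates these maximizers by $\delta$. If the largest error were $o_p(N^{-1/2})$, the total variation distance between the original and rotated laws of $X$ would tend to one.

The square root of the density of $u$ has angular derivative bounded by $a\|u\|$ times itself. One observation therefore changes by at most $C\delta$ in Hellinger distance. The first component of $X$ changes by at most $C\epsilon$ in total variation.

For the second component, we use Prokhorov's theorem (see [21]). It states that normalized i.i.d. sums with finite nonsingular covariance converge to their Gaussian limit in total variation if some convolution power has a density. It applies here because the sum of two copies of $uu^\top$ has a density on the symmetric matrices. Rotation acts on the centered, normalized sum by a linear map tending to the identity, so this component changes by $o(1)$.

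The two components are independent. The total distance is thus at most $C\epsilon+o(1)$, a contradiction for small $\epsilon$. ∎

### A.4 Proof of Theorem 2

Write $P_n,P_n',P$ for training, validation and population averages, and put $\delta=\sqrt{K/n}$. We have $\zeta\delta\to0$, so $\|h_{k0}\|_\infty\to0$. Since $\zeta^2\ge K$, also $\delta^2=o(n^{-1/2})$.

Let $\widetilde u_k=e^{h_{k0}/2}u_k$ and $r=r(\theta)=b_\theta^\top\widetilde u$. For equation $k$, write

$$f_k=(\Gamma(\gamma)m)_k\pm\varrho_kv,\qquad \log g_k=\log\varrho_k^2+h,\qquad v=\nu^\top w,\quad h=\alpha^\top w,$$

where $g_k$ is the fitted variance and the sign is that of Section 2.1. Twice the loss of this equation is $\log\varrho_k^2+r(\theta_k)^2+\mathcal L_{\theta_k}$, where

$$\mathcal L_\theta=h+(r-v)^2e^{-h}-r^2 .$$

The feasible pairs $(v,h)$ are uniformly bounded and include a fixed sup-norm neighborhood of zero. Put $\xi=(\nu,\alpha)$.

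**Step 1: localization.** We have $\operatorname E(r\mid x)=0$ and $\|\operatorname E(r^2\mid x)-1\|_{L^2}=O(\delta)$. On the feasible set, therefore,

$$P\mathcal L_\theta\ge c\|\xi\|^2-C\delta\|\xi\|.$$

The function $\mathcal L_\theta$ is a linear combination of finitely many terms $\widetilde u_1^j\widetilde u_2^l\varphi(v,h)$, with coefficients bounded in $\theta$. Here $j+l\le2$, and each $\varphi$ vanishes at zero and is Lipschitz on the relevant range.

Maurer's inequality [22] states that, if $|\psi_i(\xi)-\psi_i(\xi')|\le\|\Phi_i(\xi)-\Phi_i(\xi')\|$, then

$$\operatorname E\sup_\xi\sum_i\epsilon_i\psi_i(\xi)\le\sqrt2\operatorname E\sup_\xi\sum_{i,j}\epsilon_{ij}\Phi_{ij}(\xi)$$

for independent random signs. Apply it after symmetrization, with $\Phi_i=C(1+\|\widetilde u_i\|^2)(v(x_i),h(x_i))$. Over feasible $\xi$, this gives

$$\operatorname E\sup_{\theta,\ \|\xi\|\le s}|(P_n-P)\mathcal L_\theta|\le Cs\delta .$$

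Every training minimizer has $P_n\mathcal L_\theta\le0$. Markov's inequality on dyadic shells now shows that $\|\widehat\xi\|=O_p(\delta)$, uniformly in $\gamma$.

**Step 2: quadratic expansion.** When $\|\xi\|=O(\delta)$, both $v$ and $h$ are uniformly $o(1)$. Thus

$$\mathcal L_\theta=-h(r^2-1)-2rv+\tfrac12r^2h^2+2rvh+v^2+o(1)(1+r^2)(h^2+v^2).$$

For any monomial $Y$ in $\widetilde u$ of degree at most two,

$$\operatorname E\|(P_n-P)Yww^\top\|_F^2\le C\zeta^2K/n\to0 .$$

Also $\operatorname E(r^2\mid x)\to1$ uniformly. With $a_\theta=P_n\{w(r^2-1)\}$ and $e_\theta=P_n(wr)$, it follows that, uniformly,

$$P_n\mathcal L_\theta=-\alpha^\top a_\theta-2\nu^\top e_\theta+\tfrac12\|\alpha\|^2+\|\nu\|^2+o_p(\delta^2). \tag{14}$$

The same expansion holds for $P_n'$, with scores $a_\theta'$ and $e_\theta'$.

**Step 3: scores.** Write $h_{k0}=\alpha_{k0}^\top w$. Since $\|e^{h_{k0}}-1-h_{k0}\|_{L^2}=o(\delta)$, Bessel's inequality gives

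$$\operatorname Ea_\theta=s_\theta+o(\delta),\qquad s_\theta=\alpha_{10}\cos^2\theta+\alpha_{20}\sin^2\theta .$$

Let $V$ be the centered summand of $a_\theta$, and put $\kappa_\theta=\operatorname{Var}\{(b_\theta^\top u)^2\}$. The covariance of $V$ has bounded operator norm and trace $K\kappa_\theta+o(K)$. Moreover, $\operatorname E\|V\|^4=O(\zeta^2K)$. Hence

$$\operatorname{Var}\|P_nV\|^2=O(\zeta^2K/n^3+K/n^2)=o(\delta^4).$$

The terms $s_\theta^\top P_nV$, $s_\theta^\top P_n'V$ and $(P_nV)^\top P_n'V$ are centered and have variance $O(K/n^2)$. The same calculation applies to $e_\theta$. Up to $o_p(\delta^2)$, we obtain

$$
\|a_\theta\|^2=\|s_\theta\|^2+\delta^2\kappa_\theta,\qquad a_\theta^\top a_\theta'=\|s_\theta\|^2,\qquad \|e_\theta\|^2=\delta^2,\qquad e_\theta^\top e_\theta'=0 .
$$

These relations hold uniformly in $\theta$, because both sides are trigonometric polynomials of degree at most four.

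In particular, $(e_\theta,a_\theta)$ is feasible with probability tending to one. By (14), $\widehat\xi=(e_\theta,a_\theta)+o_p(\delta)$. Substituting this into the two expansions gives

$$
-\{(1-p)P_n+pP_n'\}\mathcal L_\theta(\widehat\xi)=\tfrac12\delta^2H_n(\theta)+(1-2p)\delta^2+o_p(\delta^2), \tag{15}
$$

where $H_n(\theta)=\delta^{-2}\|s_\theta\|^2+(1-2p)\kappa_\theta$.

**Step 4: maximization.** Put $c_\gamma=\cos(\theta_1-\theta_2)$ and $\widehat\Sigma=\{(1-p)P_n+pP_n'\}\widetilde u\widetilde u^\top$. Since $\operatorname Eh_{k0}=0$, we have $\widehat\Sigma-I=O_p(n^{-1/2})$. Up to a term free of $\gamma$, twice the criterion is the sum of (15) over the two angles and

$$
\log(1-c_\gamma^2)-\operatorname{tr}\left\{(\widehat\Sigma-I)(b_{\theta_1}b_{\theta_1}^\top+b_{\theta_2}b_{\theta_2}^\top-I)\right\}.
$$

The last matrix has eigenvalues $\pm c_\gamma$. This expression therefore vanishes when $c_\gamma=0$, and it is uniformly at most $-c_\gamma^2/2+O_p(1/n)$.

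Let $\vartheta=\frac14\arg\Lambda_p$. Since $1/n=o(\delta^2)$, comparison with $\gamma[\vartheta]$ shows that $\cos(\widehat\theta_1-\widehat\theta_2)\to_p0$ and

$$H_n(\widehat\theta_1)+H_n(\widehat\theta_2)\ge H_n(\vartheta)+H_n(\vartheta+\pi/2)-o_p(1).$$

The $H_n$ are uniformly Lipschitz, so we may replace $\widehat\theta_2$ by $\widehat\theta_1+\pi/2$. Finally,

$$
\|s_\theta\|^2+\|s_{\theta+\pi/2}\|^2=\tfrac12\|\alpha_{10}+\alpha_{20}\|^2+\tfrac14(1+\cos4\theta)\operatorname{Var}(\log\rho_0),
$$

$$
\kappa_\theta+\kappa_{\theta+\pi/2}=\tfrac34\operatorname E\|u\|^4-2+\tfrac14\operatorname{Re}(\mu e^{-4\mathrm i\theta}).
$$

Hence $\operatorname{Re}(\Lambda_pe^{-4\mathrm i\widehat\theta_1})\ge|\Lambda_p|-o_p(1)$. Thus $\widehat\theta_1\to_p\vartheta$ modulo $\pi/2$, and $\widehat\gamma_p\to_p\gamma[\vartheta]$. ∎
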